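# A Short Convergence Proof for the Dual Randomized Coordinate Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the randomized coordinate method of Beck and Teboulle, which maximizes a difference of convex functions through its Toland dual. Their main theorem states that, almost surely, every accumulation point of the primal sequence is dual-stationary. Its proof rests on the convergence theory of feasible directions methods. We give a direct proof consisting of one telescoping sum, one passage to the limit and Fermat's rule. The same sum yields their $O(1/N)$ rate, with the same constant and without the restriction to the Euclidean ball.

## 1 Introduction

The subject of this note is the difference of convex (DC) problem

$$\text{(P)}\qquad \max_{\mathbf{x}\in\mathbb{R}^d}\{f(\mathbf{A}\mathbf{x})-g(\mathbf{x})\},$$

where $\mathbf{A}\in\mathbb{R}^{n\times d}$, $f$ is strongly convex and $g$ is convex with a compact domain. The basic example is principal component analysis (PCA), in which $f=\frac12\|\cdot\|_2^2$ and $g$ is the indicator of the unit ball.

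Beck and Teboulle [3] proposed running randomized coordinate descent (RCD) on the Toland dual [10] of (P). Their main result [3, Theorem 5.2] is that almost surely all primal accumulation points are *dual-stationary*, a property stronger than criticality. Their proof is a reduction. Stationarity of the dual accumulation points is quoted from Beck and Hallak [2, Theorem 4.2], and a second limit argument carries it to the primal sequence.

Most of the work therefore lies in [2], which treats smooth-minus-convex functions under linear constraints. That paper proves that stationarity can be tested on a finite positive spanning set of directions, and then analyzes a random search along them. Almost sure results of this kind are commonly derived from supermartingale convergence, as in Pang, Razaviyayn and Alvarado [8, Section 5.2] and, to our recollection, in [2]. Greenstein and Hallak [5] recently used a Borel–Cantelli argument instead. Their method samples directions from the whole sphere, so their theorem does not cover coordinate steps.

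We give a proof of the theorem that

(A) relies only on three textbook facts of convex analysis, and on no earlier convergence theorem for an algorithm;

(B) allows any starting point, positive sampling probabilities, step bound and choice of primal iterates.

The idea is to keep the primal variable. The nonsmooth dual objective is the maximum over $\mathbf{x}$ of a function $\Phi(\mathbf{x},\mathbf{y})$ that is *differentiable* in $\mathbf{y}$, and an RCD step maximizes $\Phi$ jointly in $\mathbf{x}$ and one coordinate of $\mathbf{y}$. Fermat's rule for $\Phi$ then replaces the positive spanning criterion. A single limit in an inequality for $\Phi$ replaces the separate dual and primal limit arguments. The probabilistic part reduces to the fact that a nonnegative series with finite expectation converges almost surely.

The ingredients have precedents, and our contribution is the shorter route through them. The function $\Phi$ is the one from which the dual is derived in [3, Section 3]. Showing that no search direction offers an improvement in the limit is the strategy of [2], the closest earlier work, and of the deterministic maximum block improvement method [4]. Summing expected improvements is standard since Nesterov [7], and [3, Theorem 5.3] uses it to obtain a rate.

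**Paper Layout.** Section 2 lists the facts we quote, and Section 3 describes the dual problem. The main theorem is proved in Section 4.1. Sections 4.2 and 4.3 are not needed for that proof. They treat the companion results of [3] on level sets and on the rate of convergence.

**Notation.** We write $[n]=\{1,\ldots,n\}$, and $\mathbf{e}_i$ for the $i$th unit vector. The conjugate, subdifferential and one-sided directional derivative of a function $h$ are $h^*$, $\partial h$ and $h'(\mathbf{z};\mathbf{w})$.

## 2 Prelude on Convex Analysis

Let $h:\mathbb{R}^m\to(-\infty,\infty]$ be proper, closed and convex. We use the following standard facts.

**(F1)** $\partial h^*(\mathbf{z})=\operatorname{argmax}_{\mathbf{x}}\{\langle\mathbf{z},\mathbf{x}\rangle-h(\mathbf{x})\}$ for every $\mathbf{z}$ [9, Theorem 23.5].

**(F2)** At every interior point $\mathbf{z}$ of its domain, $h$ is continuous and $h'(\mathbf{z};\mathbf{w})=\max_{\mathbf{x}\in\partial h(\mathbf{z})}\langle\mathbf{x},\mathbf{w}\rangle$ for all $\mathbf{w}$ [9, Theorems 10.1 and 23.4].

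**(F3)** If $h$ is strongly convex, then $h^*$ is real-valued and differentiable [1, Theorem 5.26].

## 3 Problem Formulation and Dual-Stationarity

Our standing assumption is implied by [3, Assumption 1].

**Assumption 1.**

- *$f:\mathbb{R}^n\to(-\infty,\infty]$ is proper, closed and strongly convex;*
- *$g:\mathbb{R}^d\to(-\infty,\infty]$ is proper, closed and convex, and $\operatorname{dom}(g)$ is compact.*

On $\operatorname{dom}(g)\times\mathbb{R}^n$ define

$$\Phi(\mathbf{x},\mathbf{y})\equiv\langle\mathbf{A}\mathbf{x},\mathbf{y}\rangle-g(\mathbf{x})-f^*(\mathbf{y}).$$

By (F3), $\Phi$ is differentiable in $\mathbf{y}$, with $\nabla_{\mathbf{y}}\Phi(\mathbf{x},\mathbf{y})=\mathbf{A}\mathbf{x}-\nabla f^*(\mathbf{y})$. Since $g$ is closed, $\Phi$ is jointly upper semicontinuous. Since $\operatorname{dom}(g)$ is also compact, $g^*$ is real-valued. The Toland dual of (P) is

$$\text{(D)}\qquad \max_{\mathbf{y}\in\mathbb{R}^n}\{q(\mathbf{y})\equiv g^*(\mathbf{A}^T\mathbf{y})-f^*(\mathbf{y})\}.$$

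Write $M(\mathbf{y})\equiv\partial g^*(\mathbf{A}^T\mathbf{y})$. By the definition of $g^*$ and (F1),

$$q(\mathbf{y})=\max_{\mathbf{x}\in\operatorname{dom}(g)}\Phi(\mathbf{x},\mathbf{y}),\qquad M(\mathbf{y})=\operatorname*{argmax}_{\mathbf{x}\in\operatorname{dom}(g)}\Phi(\mathbf{x},\mathbf{y}). \tag{3.1}$$

By (F2) applied to $g^*$, the function $q$ is continuous and

$$q'(\mathbf{y};\mathbf{w})=\max_{\mathbf{x}\in M(\mathbf{y})}\langle\nabla_{\mathbf{y}}\Phi(\mathbf{x},\mathbf{y}),\mathbf{w}\rangle. \tag{3.2}$$

**Definition 3.1** (dual-stationarity [3])**.** A vector $\bar{\mathbf{y}}$ is **stationary** for (D) if $q'(\bar{\mathbf{y}};\mathbf{w})\le0$ for all $\mathbf{w}\in\mathbb{R}^n$. A vector $\bar{\mathbf{x}}$ is **dual-stationary** for (P) if it belongs to $M(\bar{\mathbf{y}})$ for some such $\bar{\mathbf{y}}$.

## 4 Analysis of the Dual RCD Method

### 4.1 The Method and Its Convergence

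We write descent on $-q$ as ascent on $q$.

> **The Dual RCD Method**
>
> **Input.** $\mathbf{y}^0\in\mathbb{R}^n$, $r\in(0,\infty]$, and probabilities $p_1,\ldots,p_n>0$ that sum to one.
>
> **General Step.** For $k=0,1,\ldots$
>
> (a) draw $i_k\in[n]$ independently of the past, with $\mathbb{P}(i_k=i)=p_i$;
>
> (b) choose $t_k\in\operatorname{argmax}\{q(\mathbf{y}^k+t\mathbf{e}_{i_k}): t\in\mathbb{R},\ |t|\le r\}$;
>
> (c) set $\mathbf{y}^{k+1}=\mathbf{y}^k+t_k\mathbf{e}_{i_k}$.

Here $r$ bounds the step; see Remark 4.1. If $-q$ has bounded level sets, then $S\equiv\{\mathbf{y}:q(\mathbf{y})\ge q(\mathbf{y}^0)\}$ is compact. Hence $q_{\rm opt}\equiv\max q$ is finite and the maximum in (b) is attained. All iterates lie in $S$, because $t=0$ is allowed.

**Theorem 4.1** ([3, Theorem 5.2])**.** *Let Assumption 1 hold and let $-q$ have bounded level sets. Let $\{\mathbf{y}^k\}_{k\ge0}$ be the dual RCD iterates, and choose any $\mathbf{x}^k\in\partial g^*(\mathbf{A}^T\mathbf{y}^k)$. Then $\{\mathbf{x}^k\}_{k\ge0}$ is bounded and, with probability one, each of its accumulation points is dual-stationary for (P).*

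*Proof.* The pairs $(\mathbf{x}^k,\mathbf{y}^k)$ lie in the compact set $\operatorname{dom}(g)\times S$, which gives boundedness.

*The sum.* Denote the gain available in coordinate $i$ by

$$G_i(\mathbf{y})\equiv\sup_{|t|\le r}\{q(\mathbf{y}+t\mathbf{e}_i)-q(\mathbf{y})\}\ge0.$$

This is a supremum of continuous functions, hence measurable. By construction, $G_{i_k}(\mathbf{y}^k)=q(\mathbf{y}^{k+1})-q(\mathbf{y}^k)$. Since $i_k$ is independent of $\mathbf{y}^k$ and all terms are nonnegative,

$$\mathbb{E}\sum_{k=0}^\infty\sum_{i=1}^n p_iG_i(\mathbf{y}^k)=\mathbb{E}\sum_{k=0}^\infty G_{i_k}(\mathbf{y}^k)\le q_{\rm opt}-q(\mathbf{y}^0). \tag{4.1}$$

The series on the left is therefore almost surely finite, and then $G_i(\mathbf{y}^k)\to0$ for every $i$. Fix a realization with this property.

*The limit.* Let $\bar{\mathbf{x}}$ be any accumulation point of $\{\mathbf{x}^k\}$, and take a subsequence along which $(\mathbf{x}^k,\mathbf{y}^k)\to(\bar{\mathbf{x}},\bar{\mathbf{y}})$ for some $\bar{\mathbf{y}}$. For $\mathbf{x}\in\operatorname{dom}(g)$, $i\in[n]$ and $|t|\le r$, (3.1) gives

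$$\Phi(\mathbf{x},\mathbf{y}^k+t\mathbf{e}_i)\le q(\mathbf{y}^k+t\mathbf{e}_i)\le\Phi(\mathbf{x}^k,\mathbf{y}^k)+G_i(\mathbf{y}^k).$$

Pass to the limit, using continuity in $\mathbf{y}$ on the left and upper semicontinuity on the right:

$$\Phi(\mathbf{x},\bar{\mathbf{y}}+t\mathbf{e}_i)\le\Phi(\bar{\mathbf{x}},\bar{\mathbf{y}})\quad\text{for all }\mathbf{x}\in\operatorname{dom}(g),\ i\in[n],\ |t|\le r. \tag{4.2}$$

*Fermat's rule.* Taking $t=0$ in (4.2) shows that $\bar{\mathbf{x}}\in M(\bar{\mathbf{y}})$. For *every* $\mathbf{x}\in M(\bar{\mathbf{y}})$, the right-hand side of (4.2) thus equals $\Phi(\mathbf{x},\bar{\mathbf{y}})$. Each of the differentiable functions $t\mapsto\Phi(\mathbf{x},\bar{\mathbf{y}}+t\mathbf{e}_i)$ then has a local maximum at $0$, so $\nabla_{\mathbf{y}}\Phi(\mathbf{x},\bar{\mathbf{y}})=\mathbf{0}$. By (3.2), $q'(\bar{\mathbf{y}};\cdot)\equiv0$. Hence $\bar{\mathbf{y}}$ is stationary and $\bar{\mathbf{x}}$ is dual-stationary. □

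**Remark 4.1** (the meaning of $r$)**.** The pseudocode in [3] places the constraint $[-r,r]$ on the new value of the coordinate rather than on the step. There is no difference for $r=\infty$, the choice made in [3, Theorem 5.3 and Section 6]. Theorem 4.1 also covers the literal version whenever $S\subseteq[-r,r]^n$. Indeed, all unconstrained coordinate maximizers lie in $S$, so that version is then the method with $r=\infty$.

For arbitrary finite $r$, the literal version makes the statement false. Take $n=d=1$, $\mathbf{A}=1$, $f(z)=z^2/2$, and $g(x)=x^2-2x$ with domain $[0,3]$. On $[-2,4]$ we have $M(y)=\{1+y/2\}$ and $q'(y)=1-y/2$. A stationary $y$ satisfies $y\in M(y)\subseteq[0,3]$, so the only dual-stationary point is $x=2$. If $y^0=0$ and the coordinate is confined to $[-1,1]$, then $y^k=1$ and $x^k=3/2$ for all $k\ge1$. We therefore read $r$ as a step bound, as is customary in feasible directions methods.

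### 4.2 Verifying the Bounded Level Sets Assumption

In [3, Section 5.2] the level sets are studied through asymptotic functions. The following estimate on $\Phi$ is more direct. It also shows that the assumption is automatic when $f$ is real-valued, as it is in [3, Assumption 1].

**Lemma 4.1.** *If Assumption 1 holds and $\mathbf{A}(\operatorname{dom}(g))\subseteq\operatorname{int}(\operatorname{dom}(f))$, then $-q$ has bounded level sets.*

*Proof.* For some $\rho>0$, the compact set $\{\mathbf{A}\mathbf{x}+\mathbf{u}:\mathbf{x}\in\operatorname{dom}(g),\|\mathbf{u}\|_2\le\rho\}$ lies in $\operatorname{int}(\operatorname{dom}(f))$. By (F2), $f$ is bounded above on this set by a constant $c$. For $\mathbf{x}\in\operatorname{dom}(g)$, the definition of $f^*$ gives

$$f^*(\mathbf{y})\ge\max_{\|\mathbf{u}\|_2\le\rho}\langle\mathbf{A}\mathbf{x}+\mathbf{u},\mathbf{y}\rangle-c=\langle\mathbf{A}\mathbf{x},\mathbf{y}\rangle+\rho\|\mathbf{y}\|_2-c.$$

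Hence $\Phi(\mathbf{x},\mathbf{y})\le c-\min g-\rho\|\mathbf{y}\|_2$, and by (3.1) the same bound holds for $q(\mathbf{y})$. □

The lemma applies to all three models of [3, Section 4]. In PCA and sparse PCA, $f$ is real-valued. In square-root PCA, $\operatorname{dom}(f)$ is the box $|z_i|\le(\|\mathbf{a}_i\|_2^2+\varepsilon^2)^{1/2}$, where $\varepsilon>0$ and $\mathbf{a}_i^T$ is the $i$th row of $\mathbf{A}$. On the unit ball $\operatorname{dom}(g)$ we have $|\mathbf{a}_i^T\mathbf{x}|\le\|\mathbf{a}_i\|_2$, as required.

### 4.3 Rate of Convergence

Inequality (4.1) also yields the rate in [3], under the following hypothesis taken from there.

**Assumption 2.** *There are $L_1,\ldots,L_n>0$ such that $|\nabla_if^*(\mathbf{y}+t\mathbf{e}_i)-\nabla_if^*(\mathbf{y})|\le L_i|t|$ for all $i$, $\mathbf{y}$ and $t$.*

We measure optimality by the steepest slope of $q$. By (3.2), this is

$$R(\mathbf{y})\equiv\max_{\|\mathbf{w}\|_2\le1}q'(\mathbf{y};\mathbf{w})=\max_{\mathbf{x}\in M(\mathbf{y})}\|\nabla_{\mathbf{y}}\Phi(\mathbf{x},\mathbf{y})\|_2 .$$

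It vanishes exactly at stationary points, and equals $\|\nabla q(\mathbf{y})\|_2$ wherever $q$ is differentiable. It is measurable, since it is the supremum of $q'(\mathbf{y};\mathbf{w})$ over a countable dense subset of the unit ball. Rates for related coordinate methods with a nonsmooth concave term appear in [6, 11].

**Theorem 4.2.** *In the setting of Theorem 4.1, let Assumption 2 hold, let $r=\infty$, and put $C=2\max_i L_i/p_i$. Then for every $N\ge1$,*

$$N\min_{k=1,\ldots,N}\mathbb{E}\big(R(\mathbf{y}^k)^2\big)\le\sum_{k=0}^\infty\mathbb{E}\big(R(\mathbf{y}^k)^2\big)\le C\,(q_{\rm opt}-q(\mathbf{y}^0)).$$

*Proof.* Let $\mathbf{x}\in M(\mathbf{y})$ and $\mathbf{v}=\nabla_{\mathbf{y}}\Phi(\mathbf{x},\mathbf{y})$. Integrating the bound in Assumption 2 gives

$$q(\mathbf{y}+t\mathbf{e}_i)\ge\Phi(\mathbf{x},\mathbf{y}+t\mathbf{e}_i)\ge q(\mathbf{y})+tv_i-\tfrac12L_it^2.$$

The choice $t=v_i/L_i$ yields

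$$v_i^2\le2L_iG_i(\mathbf{y})\le Cp_iG_i(\mathbf{y}). \tag{4.3}$$

Summing over $i$ and maximizing over $\mathbf{x}\in M(\mathbf{y})$, we get $R(\mathbf{y})^2\le C\sum_ip_iG_i(\mathbf{y})$. Now apply (4.1). □

**Remark 4.2.** To recover [3, Theorem 5.3], let $\mathbf{y}^0=\mathbf{0}$, let $f$ be real-valued, and let $g$ be the indicator of the Euclidean unit ball. As in [3], the rows of $\mathbf{A}$ are nonzero. Lemma 4.1 bounds the level sets, so it remains to check that $\nabla q(\mathbf{y}^k)$ exists for $k\ge1$.

For $i=i_{k-1}$ we have $G_i(\mathbf{y}^k)=0$, because $r=\infty$. By (4.3), $\mathbf{a}_i^T\mathbf{x}=\nabla_if^*(\mathbf{y}^k)$ for all $\mathbf{x}\in M(\mathbf{y}^k)$. If $\mathbf{A}^T\mathbf{y}^k$ were zero, then $M(\mathbf{y}^k)$ would be the whole ball, forcing $\mathbf{a}_i=\mathbf{0}$. Thus $\mathbf{A}^T\mathbf{y}^k\ne\mathbf{0}$, and $q(\mathbf{y})=\|\mathbf{A}^T\mathbf{y}\|_2-f^*(\mathbf{y})$ is differentiable at $\mathbf{y}^k$.
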